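\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\loc}{\mathrm{loc}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Critical exponents for the $L^q$ approximate controllability\\
of linear difference delay equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frequency criteria for the $L^q$ approximate controllability of linear difference delay equations do not involve the exponent $q\in[1,+\infty)$. We show that controllability in a prescribed time can nevertheless depend on $q$. In dimension $d\ge3$, with largest delay $\Lambda_N$ and a bounded distributed kernel, it is independent of $q$ in every time $T\ge(d-1)\Lambda_N$. This bound is optimal: for each $T\in[d\Lambda_N/2,(d-1)\Lambda_N)$, every interval of exponents containing $1$ is exactly the set of $q$ for which some two-input system with a distributed delay is controllable in time $T$. The dependence also occurs without distributed delays. For every $q_*\in(1,+\infty)$ and a dense set of delay ratios, we construct a six-dimensional system with two delays and three inputs which is $L^q$ approximately controllable in its minimal time if and only if $q\le q_*$.
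\end{abstract}

\section{Introduction}

We consider controlled difference delay equations
\begin{equation}\label{sys}
x(t)=\sum_{j=1}^N A_jx(t-\Lambda_j)+\int_0^{\Lambda_N}g(s)x(t-s)\,ds+Bu(t),\qquad t\ge0,
\end{equation}
with $x(t)\in\R^d$ and $u(t)\in\R^m$. The delays satisfy $0<\Lambda_1<\dots<\Lambda_N$, the matrices $A_j$ and $B$ are real and constant, and $g\in L^\infty([0,\Lambda_N],\R^{d\times d})$.

Such equations describe the boundary values of one-dimensional hyperbolic systems \cite{AD,CFMS2}. Their state space is usually $L^q([-\Lambda_N,0],\R^d)$ for some $q\in[1,+\infty)$, and the known results on approximate controllability are insensitive to this choice. For $g\equiv0$, the $L^2$ theory was developed by Chitour, Mazanti and Sigalotti \cite{CMS}. Chitour, Fueyo, Mazanti and Sigalotti \cite[Theorem~3.6]{CFMS} then used Yamamoto's realization theory \cite{Yam} to obtain a criterion in time $d\Lambda_N$, and pointed out that it does not depend on $q$. With distributed delays, Fueyo \cite[Remark~5 and Theorem~11]{F1} obtained independence of $q$ for $T>2d\Lambda_N$ and asked whether his bound on the minimal time is optimal. He lowered it to $d\Lambda_N$ in \cite[Theorems~4.1 and~6.1]{F2}.

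One may hope to continue down to a criterion which holds in every time $T$ and is still independent of $q$. We show that no such criterion exists, and we find the time at which the obstruction appears. To our knowledge, no system of the form \eqref{sys} whose approximate controllability depends on $q\in[1,+\infty)$ was known. The closest precedent is in nonharmonic Fourier analysis, where the completeness of a family of exponentials on an interval of critical length may depend on the exponent \cite{Lev,Red}.

We prove three results. First, Theorem~\ref{th:upper} limits the dependence on $q$. It can occur only at the minimal time, only if that time is less than $(d-\rank B+1)\Lambda_N$, and only through a loss of at most $\rank B-1$ dimensions. Second, Theorem~\ref{th:dist} shows that, with distributed delays, any interval containing $1$ can be the set of exponents for which controllability holds, and that the bound on the loss is attained. It follows that, for $d\ge3$, the optimal time from which $q$ plays no role is $(d-1)\Lambda_N$; see Theorem~\ref{th:opt}.

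Third, Theorem~\ref{th:pure} produces any critical exponent $q_*\in(1,+\infty)$ with $g\equiv0$, $d=6$, $m=3$ and two delays, for instance $2-\sqrt2$ and $1$. In this case there is no kernel in which a singularity could be placed. The obstruction is an unbounded self-affine function generated by the two delays and the matrices.

Section~\ref{sec:not} fixes the notation and Section~\ref{sec:dual} gives the dual form of the problem. The general restrictions are proved in Section~\ref{sec:upper}. Sections~\ref{sec:dist} and~\ref{sec:pure} contain the constructions with and without distributed delays. Section~\ref{sec:opt} deduces the optimal time and gives explicit examples.

\section{Notation}\label{sec:not}

We write $L=\Lambda_N$ and $\R_+=[0,+\infty)$. As in \cite{F1}, the matrix $A_N$ may vanish. The transpose of a matrix $A$ is $A^\top$, and $[A,B]$ is the matrix formed by the columns of $A$ followed by those of $B$. The letter $q$ always denotes an element of $[1,+\infty)$, and $q'\in(1,+\infty]$ is its conjugate exponent. Identities between measurable functions hold almost everywhere.

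Let $\mathcal M$ be the commutative convolution algebra of real Radon measures supported in $\R_+$. Its unit is the Dirac mass $\delta_0$. Functions on subintervals of $\R_+$ are extended by zero when they are convolved. In this way $L^p_\loc(\R_+)$ is an ideal of $\mathcal M$ for each $p\in[1,+\infty]$. The Laplace transform of $f$ is $\widehat f$. We associate with System~\eqref{sys} the matrices over $\mathcal M$
\[
\mu=\sum_{j=1}^NA_j\delta_{\Lambda_j}+g,\qquad H=I_d\delta_0-\mu .
\]
Since $\mu$ has no mass at $0$, we have $\int e^{-\lambda s}\,d|\mu|(s)<1$ for large $\lambda$. The Neumann series therefore gives an inverse $H^{-1}$ with entries in $\mathcal M$.

\section{Controllability definitions and dual formulation}\label{sec:dual}

The state at time $t$ is the function $x_t(s)=x(t+s)$, $s\in[-L,0]$. An initial state in $L^q$ and a control in $L^q$ determine a unique solution \cite[Proposition~2]{F1}. If $x_0=0$, this solution is $x=H^{-1}*Bu$.

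\begin{definition}
System~\eqref{sys} is \emph{$L^q$ approximately controllable in time $T>0$} if, from every initial state in $L^q([-L,0],\R^d)$, the states $x_T$ obtained with $u\in L^q([0,T],\R^m)$ are dense in $L^q([-L,0],\R^d)$. The infimum of these times is the \emph{minimal time} $T_{\min,q}$.
\end{definition}

\begin{definition}
The \emph{defect} $D_q(T)\in\{0,1,\dots,+\infty\}$ is the codimension in $L^q([-L,0],\R^d)$ of the closure of $\{x_T: x_0=0,\ u\in L^q([0,T],\R^m)\}$.
\end{definition}

By linearity, $L^q$ approximate controllability in time $T$ is equivalent to $D_q(T)=0$. It requires $T\ge L$, since otherwise the states reached from the origin vanish on $(-L,-T)$.

We compute the defect from the adjoint equation
\begin{equation}\label{adj}
z(t)=\sum_{j=1}^NA_j^\top z(t-\Lambda_j)+\int_0^Lg(s)^\top z(t-s)\,ds,\qquad t>L.
\end{equation}
For $p\in[1,+\infty]$, every $z^0\in L^p((0,L),\R^d)$ extends to a solution in $L^p_\loc(\R_+,\R^d)$, namely
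\[
z=z^0+(H^\top)^{-1}*\bigl(\mathbf 1_{(L,+\infty)}(\mu^\top*z^0)\bigr).
\]
The invertibility of $H^\top$ over $\mathcal M$ shows that the extension is unique on every interval $(0,T)$. We set
\[
K_p(T)=\{z\in L^p_\loc(\R_+,\R^d): z\text{ satisfies \eqref{adj} and }B^\top z=0\text{ on }(0,T)\}.
\]

\begin{proposition}\label{prop:dual}
We have $D_q(T)=\dim K_{q'}(T)$. In particular, $D_q(T)$ is nondecreasing in $q$ and nonincreasing in $T$.
\end{proposition}

\begin{proof}
The map $f\mapsto z=(H^\top)^{-1}*f$ is a bijection from $L^{q'}((0,L),\R^d)$ onto the space of $L^{q'}_\loc$ solutions of \eqref{adj}. For $x=H^{-1}*Bu$, Fubini's theorem gives
\[
\int_0^Lf(s)^\top x(T-s)\,ds=\int_0^Tz(T-t)^\top Bu(t)\,dt .
\]
Thus $f(-\,\cdot)$ annihilates all reachable states if and only if $z\in K_{q'}(T)$. The Hahn--Banach theorem concludes the proof.
\end{proof}

All our examples will be specified through their adjoint equations, in the following form.

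\begin{lemma}\label{lem:real}
Let $L,\tau>0$. Let $\nu^0$ and $\nu^1$ be $n\times n$ and $m\times n$ matrices of measures on $[0,L)$, each entry being the sum of finitely many atoms and a bounded density. Consider the equations
\begin{equation}\label{window}
v(t+L)=\int d\nu^0(s)\,v(t+s),\qquad \int d\nu^1(s)\,v(t+s)=0,\qquad t\in(0,\tau).
\end{equation}
There is a system \eqref{sys} with $d=n+m$ and $m$ inputs, with $\rank B=m$, such that for every $q$ the defect $D_q(L+\tau)$ is the dimension of the space of solutions of \eqref{window} in $L^{q'}((0,L+\tau),\R^n)$. Its delays are $L$ and the numbers $L-s$, where $s$ runs over the atoms. If the densities vanish, then $g\equiv0$.
\end{lemma}

\begin{proof}
Take $B=[0,I_m]^\top$, and let $\mu^\top$ be the image of
$\left(\begin{smallmatrix}\nu^0&0\\ \nu^1&0\end{smallmatrix}\right)$
under $s\mapsto L-s$. The condition $B^\top z=0$ on $(0,L+\tau)$ means that $z=(v,0)$ there. Equation~\eqref{adj} on $(L,L+\tau)$ is then exactly \eqref{window}. Such a function $z$ has a unique continuation to a solution on $\R_+$, so Proposition~\ref{prop:dual} applies.
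\end{proof}

\section{Upper bounds on the dependence on $q$}\label{sec:upper}

By Proposition~\ref{prop:dual}, the weakest controllability property is the one with $q=1$. The next theorem describes what it implies for the other exponents.

\begin{theorem}\label{th:upper}
Let $r=\rank B$ and assume that $D_1(T)=0$. Then, for every $q\in[1,+\infty)$:
\begin{enumerate}
\item[(i)] $D_q(T')=0$ for all $T'>T$;
\item[(ii)] $D_q(T)\le r-1$;
\item[(iii)] $D_q(T)=0$ if $T\ge(d-r+1)L$;
\item[(iv)] $D_q(T)=0$ if $g\equiv0$ and the delays are commensurable.
\end{enumerate}
\end{theorem}

\begin{proof}
The assumption means that $K_\infty(T)=\{0\}$, which forces $r\ge1$. After deleting redundant columns of $B$, we may suppose that $m=r$. Since $K_{q'}\subset K_1$, it suffices to bound the dimension of $K_1$.

\smallskip\noindent\emph{(i)} Let $z\in K_1(T')$ and $0<h<T'-T$. The continuous function $t\mapsto h^{-1}\int_0^hz(t+s)\,ds$ belongs to $K_\infty(T)$, so it vanishes. Letting $h\to0$ gives $z=0$.

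\smallskip\noindent\emph{(ii)} Suppose that $z^1,\dots,z^r\in K_1(T)$ are linearly independent. For $\lambda\in\C$ and $(c,\gamma)\in\C^d\times\C^r$, put $z=\sum_i\gamma_iz^i$ and
\[
Z(t)=e^{\lambda t}c+\int_0^te^{\lambda(t-s)}z(s)\,ds\quad(t\ge0),\qquad
E(t)=Z(t)-\int d\mu(s)^\top Z(t-s)\quad(t\ge L).
\]
Both functions are locally absolutely continuous. Since $Z'-\lambda Z=z$ and $z$ solves \eqref{adj}, we have $E'=\lambda E$. Moreover, $B^\top Z(t)=e^{\lambda t}B^\top c$ on $[0,T]$. Define an endomorphism of $\C^{d+r}$ by
\[
\Gamma(\lambda)(c,\gamma)=\bigl(E(L),B^\top c\bigr).
\]
If this vector vanishes, the real and imaginary parts of $Z$ belong to $K_\infty(T)$. Then $Z=0$, whence $c=0$, $z=0$ and $\gamma=0$. So $\Gamma(\lambda)$ is invertible for every $\lambda$.

The entries of $\Gamma$ are entire and are $O(e^{L|\lambda|})$. By Hadamard's factorization theorem, $\det\Gamma(\lambda)=e^{c_0+c_1\lambda}$ for some $c_0,c_1\in\C$. On the imaginary axis, all entries are bounded. The $r$ columns corresponding to $\gamma$ tend to zero as $\lambda\to\pm i\infty$, by the Riemann--Lebesgue lemma and dominated convergence. Hence $|e^{c_0+ic_1\omega}|\to0$ both as $\omega\to+\infty$ and as $\omega\to-\infty$, which is impossible.

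\smallskip\noindent\emph{(iii)} Put $n=d-r$, and let the columns of the $d\times n$ matrix $C$ be a basis of $\ker B^\top$. For $z\in K_1(T)$, consider the $d\times(n+1)$ matrices over $\mathcal M$
\[
Y=[C\delta_0,z],\qquad W=H^\top*Y .
\]
The minors of order $n+1$ of $Y$ are the functions of $t$ given by the corresponding minors of $[C,z(t)]$. They all vanish at $t$ exactly when $B^\top z(t)=0$. In particular, they vanish on $(0,T)$. By the Cauchy--Binet formula, so do the minors of order $n+1$ of $W$.

All entries of $W$ are supported in $[0,L]$, and its last column is integrable. Its minors of order $n+1$ are therefore integrable functions supported in $[0,(n+1)L]\subset[0,T]$. Thus they are zero. The Cauchy--Binet formula for $Y=(H^\top)^{-1}*W$ now shows that $B^\top z=0$ on $\R_+$. Hence $z\in K_1(T+1)$, and $z=0$ by the proof of (i).

\smallskip\noindent\emph{(iv)} Let all delays be integer multiples of $h>0$, and let $z\in K_1(T)$. The function
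\[
\rho(t)=\sum_{j\in\mathbb Z,\ 0\le t+jh<L}\|z(t+jh)\|
\]
is $h$-periodic and finite almost everywhere. For each $R>0$, the function $z\mathbf 1_{\{\rho\le R\}}$ belongs to $K_1(T)$ and is bounded on $(0,L)$. It therefore belongs to $K_\infty(T)=\{0\}$. Letting $R\to+\infty$ gives $z=0$.
\end{proof}

Item (i) and the monotonicity in Proposition~\ref{prop:dual} give the following consequence.

\begin{corollary}\label{cor:min}
The minimal time $T_{\min}=T_{\min,q}$ does not depend on $q$. If $L^q$ approximate controllability in time $T$ holds for some but not all $q$, then $T=T_{\min}$.
\end{corollary}

\begin{remark}
Item (iv) is known by state augmentation; see \cite[Section~3]{CMS} and \cite[Remark~3.21]{CFMS2}. The passage from $z$ to $Z$ in (ii) is the time-domain form of dividing out a zero, which is classical in the study of the excess of exponential families \cite{Red}. The Cauchy--Binet formula is also used in \cite{F1}, where it is applied to an approximate B\'ezout identity. For one delay and $g\equiv0$, the number $d-r+1$ is the usual bound on the controllability index.
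\end{remark}

\section{Critical exponents with distributed delays}\label{sec:dist}

The construction has two parts. Two equations force a part of the adjoint state to be a polynomial. A Volterra equation of the first kind then turns this polynomial into a prescribed singular function.

\begin{lemma}\label{lem:poly}
Let $\ell\ge1$ be an integer and $0<\epsilon\le\tau$. There are polynomials $\xi,\eta$ such that the solutions $U\in L^1(0,\tau+\epsilon)$ of
\begin{equation}\label{poly}
U(t+\epsilon)=\int_0^\epsilon\xi(s)U(t+s)\,ds,\qquad
\int_0^\epsilon\eta(s)U(t+s)\,ds=0,\qquad t\in(0,\tau),
\end{equation}
are exactly the polynomials of degree less than $\ell$.
\end{lemma}

\begin{proof}
Let $\eta$ be the Legendre polynomial of degree $\ell$ on $[0,\epsilon]$, so that $\eta(0)\ne0$. Let $\xi$ be the polynomial of degree less than $\ell$ with $\int_0^\epsilon\xi\Pi=\Pi(\epsilon)$ for every polynomial $\Pi$ of degree less than $\ell$. All these polynomials $\Pi$ solve \eqref{poly}, so it is enough to show that the solution space has dimension at most $\ell$.

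Let $U$ be a solution. For a polynomial $h$, the function $c_h(t)=\int_0^\epsilon h(s)U(t+s)\,ds$ is absolutely continuous on $[0,\tau]$, and
\begin{equation}\label{moment}
c_h'(t)=h(\epsilon)U(t+\epsilon)-h(0)U(t)-c_{h'}(t).
\end{equation}
Since $c_\eta=0$, we obtain on $(0,\tau)$
\[
U(t+\epsilon)=c_\xi(t),\qquad \eta(0)U(t)=\eta(\epsilon)c_\xi(t)-c_{\eta'}(t).
\]
Thus $U(t)$ and $U(t+\epsilon)$ are fixed linear functions of $c(t)=(c_{s^j}(t))_{0\le j<\ell}$. By \eqref{moment}, $c$ solves a homogeneous linear differential equation which does not depend on $U$. As $\epsilon\le\tau$, the vector $c(0)\in\R^\ell$ determines $U$ on $(0,\tau+\epsilon)$.
\end{proof}

The next lemma is a classical fact on resolvents of the first kind; see \cite[Chapter~5]{GLS}. We include the short proof.

\begin{lemma}\label{lem:abel}
Let $\phi\in L^1(0,+\infty)$ be nonnegative, nonincreasing and nonzero. There is a nondecreasing function $k$, positive on $(0,+\infty)$, such that $(k*\phi)(t)=t$. If $w\in L^1(0,\tau)$ and $\Pi$ is a polynomial, then
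\begin{equation}\label{abel}
k*w=\Pi\ \text{ on }(0,\tau)\quad\Longleftrightarrow\quad
\Pi(0)=0\ \text{ and }\ w=\Pi'(0)\phi+\Pi''*\phi\ \text{ on }(0,\tau).
\end{equation}
\end{lemma}

\begin{proof}
Write $\phi(t)=\rho((t,+\infty))$ with $\rho$ a positive measure. For $\lambda>0$, the function
$\lambda\widehat\phi(\lambda)=\int(1-e^{-\lambda s})\,d\rho(s)$
is positive and has a completely monotone derivative. The reciprocal of such a function is completely monotone, and so by Bernstein's theorem it is the Laplace transform of a positive measure $\omega$ on $\R_+$; see \cite[Section~XIII.4]{Fel} for both facts. The function $k(t)=\omega([0,t])$ satisfies $\widehat k\,\widehat\phi=\lambda^{-2}$. Hence $(k*\phi)(t)=t$, which also forces $k>0$ on $(0,+\infty)$.

The implication from right to left in \eqref{abel} is Taylor's formula. Conversely, the estimate $|(k*w)(t)|\le k(\tau)\int_0^t|w|$ shows that $\Pi(0)=0$. The solution $w$ is unique, because convolving $k*w=0$ with $\phi$ shows that the second primitive of $w$ vanishes.
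\end{proof}

Let $\mathcal I\subset[1,+\infty)$ be an interval containing $1$. Put $q_*=\sup\mathcal I$ and $\beta=1-1/q_*\in[0,1]$. We define
\[
\phi_{\mathcal I}(t)=
\begin{cases}
|\log t|&\text{if }\mathcal I=\{1\},\\
t^{-\beta}&\text{if }\mathcal I=[1,q_*],\ 1<q_*<+\infty,\\
t^{-\beta}|\log t|^{-2}&\text{if }\mathcal I=[1,q_*),\ 1<q_*\le+\infty,
\end{cases}
\]
on an interval $(0,t_0)$, $t_0<1$, on which this expression decreases, and we put $\phi_{\mathcal I}=0$ elsewhere. This function satisfies the assumptions of Lemma~\ref{lem:abel}, and for every $\tau>0$,
\begin{equation}\label{phi}
\phi_{\mathcal I}\in L^{q'}(0,\tau)\quad\Longleftrightarrow\quad q\notin\mathcal I .
\end{equation}

\begin{theorem}\label{th:dist}
\leavevmode
\begin{enumerate}
\item[(a)] Let $d\ge3$, $L>0$ and $T\in[dL/2,(d-1)L)$. For every interval $\mathcal I\subset[1,+\infty)$ containing $1$, there is a system \eqref{sys} of dimension $d$, with $m=2$, $N=1$ and $\Lambda_1=L$, which is $L^q$ approximately controllable in time $T$ if and only if $q\in\mathcal I$.
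\item[(b)] Let $m\ge2$, and let $\chi:[1,+\infty)\to\{0,\dots,m-1\}$ be nondecreasing with $\chi(1)=0$. There is a system \eqref{sys} with $m$ inputs, $d=2m$, $N=1$ and $\Lambda_1=1$ such that $D_q(2)=\chi(q)$ for all $q$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(a)} Set $n=d-2$, $M=nL$, $\tau=T-L$ and $\epsilon=M-\tau$. The assumption on $T$ is equivalent to $0<\epsilon\le\tau$. Take $\xi,\eta$ from Lemma~\ref{lem:poly} with $\ell=2$, and $k$ from Lemma~\ref{lem:abel} with $\phi=\phi_{\mathcal I}$. For a scalar function $V\in L^1(0,M+\tau)$, consider the following equations on $t\in(0,\tau)$:
\begin{gather}
V(t+M)=\int_0^\epsilon\xi(s)V(t+\tau+s)\,ds,\qquad
\int_0^\epsilon\eta(s)V(t+\tau+s)\,ds=0,\label{V1}\\
\int_0^Mk(s)V(t+s)\,ds=0.\label{V2}
\end{gather}

We first put them in the form \eqref{window}. Let $v_i(t)=V(t+(i-1)L)$ for $1\le i\le n$ and $t\in(0,L+\tau)$. The vectors $v$ obtained in this way are exactly those satisfying
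\[
v_i(t+L)=v_{i+1}(t),\qquad t\in(0,\tau),\quad 1\le i<n.
\]
We have $V(t+M)=v_n(t+L)$, and for bounded $h$,
\[
\int_0^Mh(s)V(t+s)\,ds=\sum_{i=1}^n\int_0^Lh(s+(i-1)L)\,v_i(t+s)\,ds .
\]
This gives equations of the form \eqref{window} with $m=2$ and no atom outside $s=0$. Let \eqref{sys} be the system provided by Lemma~\ref{lem:real}.

By Lemma~\ref{lem:poly}, the equations \eqref{V1} say that $V$ agrees on $(\tau,M+\tau)$ with an affine function $\Pi$. Write $V(t)=\Pi(t)+w(\tau-t)$ for $t\in(0,\tau)$. With $\sigma=\tau-t$, Equation~\eqref{V2} becomes
\[
(k*w)(\sigma)=-\int_0^Mk(s)\Pi(\tau-\sigma+s)\,ds,\qquad\sigma\in(0,\tau).
\]
Since $\int_0^Mk>0$, the map sending $\Pi$ to the right-hand side is a bijection of the space of affine functions. By \eqref{abel}, the equation holds if and only if its right-hand side is $\gamma\sigma$ and $w=\gamma\phi_{\mathcal I}$ for some $\gamma\in\R$. The integrable solutions thus form a line, spanned by the sum of $\phi_{\mathcal I}(\tau-\cdot)\mathbf 1_{(0,\tau)}$ and an affine function. By \eqref{phi}, $D_q(T)=0$ for $q\in\mathcal I$ and $D_q(T)=1$ otherwise.

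\smallskip\noindent\emph{(b)} For $1\le j<m$, let $\mathcal I_j=\{q:\chi(q)<j\}$ and $\phi_j=\phi_{\mathcal I_j}$, and let $k_j$ be given by Lemma~\ref{lem:abel}. Put $\ell=2m-2$. Choose a polynomial $h_j$ such that $\int_0^1h_j\Pi=\Pi^{(2j-2)}(0)$ for all polynomials $\Pi$ of degree less than $\ell$. The unknowns are $v_0,\dots,v_{m-1}\in L^1(0,2)$. We impose \eqref{poly} on $v_0$, with $\epsilon=\tau=1$, and for $1\le j<m$,
\[
v_j(t+1)=0,\qquad \int_0^1k_j(s)v_j(t+s)\,ds=\int_0^1h_j(s)v_0(t+s)\,ds,\qquad t\in(0,1).
\]
These equations have the form \eqref{window} with $n=m$ and $L=\tau=1$.

They say that $\Pi(\sigma)=v_0(1-\sigma)$ is a polynomial of degree less than $\ell$, that $v_j=0$ on $(1,2)$ for $j\ge1$, and that $w_j(\sigma)=v_j(1-\sigma)$ satisfies $k_j*w_j=\Pi^{(2j-2)}$ on $(0,1)$. By \eqref{abel}, the last conditions hold exactly when $\Pi$ is odd and
\[
w_j=\gamma_j\phi_j+\Pi^{(2j)}*\phi_j,\qquad \gamma_j=\Pi^{(2j-1)}(0).
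\]
The numbers $\gamma_1,\dots,\gamma_{m-1}$ are free parameters, and $\Pi^{(2j)}*\phi_j$ is bounded on $(0,1)$. By \eqref{phi}, the solution belongs to $L^{q'}$ if and only if $\gamma_j=0$ for all $j>\chi(q)$. Lemma~\ref{lem:real} gives $D_q(2)=\chi(q)$.
\end{proof}

Together with Proposition~\ref{prop:dual} and Theorem~\ref{th:upper}(ii), item (b) identifies all the functions $q\mapsto D_q(T)$ which vanish at $q=1$ and arise from a system with $m$ inputs.

\begin{remark}\label{rem:rank}
The systems in (a) are approximately controllable for all $q$ in every time greater than $T$, although the first row of $[A_N,B]$ is zero. Hence the condition $\rank[A_N,B]=d$, stated as necessary in \cite[Theorem~15]{F1}, need not hold when $g\not\equiv0$. A simpler example is
\[
x_1(t)=\int_0^1x_2(t-s)\,ds,\qquad x_2(t)=u(t),
\]
where subscripts denote components. On $(1,2)$ we have $x_2=u$ and $x_1(t)=\int_{t-1}^1u+\int_1^tu$, so the states reached at time $2$ are dense. The reduction to $A_N$ in \cite[Lemma~14]{F1} omits the contribution of $g$ near $\Lambda_N$. We do not use these two statements. For $g\equiv0$ the rank condition is necessary \cite[Theorem~3.6]{CFMS}.
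\end{remark}

In Theorem~\ref{th:dist}, the critical exponent comes from the behaviour of $g$ near $\Lambda_N$. We next obtain one without any distributed delay.

\section{Critical exponents with two pointwise delays}\label{sec:pure}

Throughout this section, $\alpha=\sqrt2-1$. We shall use the identities
\[
2\alpha+\alpha^2=1,\qquad \frac1\alpha=2+\alpha=\frac{1+\alpha}{1-\alpha}.
\]
For $b\in(0,1)$, put
\begin{equation}\label{kappa}
a=\frac{1+b}{1-b},\qquad \kappa(p)=\alpha(a^p+b^p)+\alpha^2(ab)^p .
\end{equation}
Fix $p_*\in(1,+\infty)$. As $b$ runs through $(0,1)$, the number $\kappa(p_*)$ increases continuously from $\alpha$ to $+\infty$. We choose the unique $b$ for which $\kappa(p_*)=1$. Since $\kappa$ is strictly convex and $\kappa(0)=1$, we have $\kappa(p)<1$ for $1\le p<p_*$.

We study the equations
\begin{equation}\label{two}
v(t+1)=C_0v(t),\qquad v(t+\alpha)=C_1v(t),\qquad t\in(0,1),
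\end{equation}
for $v\in L^1((0,2),\R^3)$, where
\begin{equation}\label{C}
C_0=\begin{pmatrix}0&1&b\\1&0&-a\\0&0&1\end{pmatrix},\qquad
C_1=\begin{pmatrix}0&-b/a&ab\\-a/b&0&ab\\0&0&1\end{pmatrix}.
\end{equation}

\begin{lemma}\label{lem:unique}
The space of integrable solutions of \eqref{two} has dimension at most one.
\end{lemma}

\begin{proof}
Suppose that a scalar function $h\in L^1(0,2)$ satisfies $h(t+1)=\epsilon_0h(t)$ and $h(t+\alpha)=\epsilon_1h(t)$ on $(0,1)$, with $\epsilon_0,\epsilon_1\in\{-1,1\}$. Extend $h$ to $\R$ by the first relation. Both relations then hold on $\R$, so $h$ has the incommensurable periods $2$ and $2\alpha$. Its Fourier series shows that it is constant. It is therefore zero unless $\epsilon_0=\epsilon_1=1$.

It follows that the third component $v_3$ of a solution is constant. Suppose that $v_3=0$. As $a,b>0$, the functions $\sgn v_1\pm\sgn v_2$ satisfy the relations above with $(\epsilon_0,\epsilon_1)=(\pm1,\mp1)$. Both vanish, and so $v=0$.
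\end{proof}

To construct a solution, we use a self-similarity of the pair $(C_0,C_1)$. Let
\[
P=\begin{pmatrix}0&-b\\a&0\end{pmatrix},\qquad
S=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
e=\begin{pmatrix}b\\-a\end{pmatrix}.
\]
Define affine maps of $\R^2$ by $G_0(y)=Sy+e$ and $G_j=P^jG_0P^{-j}$ for $j\in\mathbb Z$, where products denote composition. Since $P^2=-abI_2$, we find
\[
G_1(y)=\begin{pmatrix}0&-b/a\\-a/b&0\end{pmatrix}y+\begin{pmatrix}ab\\ab\end{pmatrix},\qquad
G_1^2(y)=y+(a-b)e,\qquad G_2(y)=Sy-ab\,e .
\]
In particular, $C_j$ sends $(y,1)$ to $(G_j(y),1)$ for $j=0,1$. The definition of $a$ gives $a-b-ab=1$, and hence $G_0=G_1^2G_2$. Conjugating by $P^{-1}$, we obtain
\begin{equation}\label{renorm}
G_{-1}=G_0^2G_1 .
\end{equation}
This identity reproduces the relation $\alpha^{-1}=2+\alpha$ between the shifts.

The intervals $(0,\alpha)$, $(\alpha,2\alpha)$ and $(2\alpha,1)$ have lengths $\alpha$, $\alpha$ and $\alpha^2$. We define an affine map $\Phi$ of $L^1((0,1),\R^2)$ into itself by setting, for $t\in(0,1)$,
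\begin{equation}\label{Phi}
\begin{aligned}
(\Phi F)(\alpha t)&=PF(t),\\
(\Phi F)(\alpha+\alpha t)&=G_1PF(t),\\
(\Phi F)(2\alpha+\alpha^2t)&=G_1^2P^2F(t).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:fixed}
The map $\Phi$ has a unique fixed point $F$. For $p\in[1,+\infty]$, we have $F\in L^p((0,1),\R^2)$ if and only if $p<p_*$.
\end{lemma}

\begin{proof}
For finite $p$, define the $L^p$ norm from the norm $|y|_p=(|y_1|^p+|y_2|^p)^{1/p}$ on $\R^2$. The linear parts of the three maps in \eqref{Phi} are $P$, $PS=\diag(-b,a)$ and $-abI_2$. We have
$|Py|_p^p+|PSy|_p^p=(a^p+b^p)|y|_p^p$.
Therefore, for $U,V\in L^p((0,1),\R^2)$,
\begin{equation}\label{exact}
\|\Phi U-\Phi V\|_p^p=\kappa(p)\,\|U-V\|_p^p .
\end{equation}
Thus $\Phi$ is a contraction of $L^p$ for each $p\in[1,p_*)$. Its unique fixed point $F$ in $L^1$ belongs to all these spaces.

Suppose that $F\in L^{p_*}$, and let $c=\int_0^1F$, viewed as a constant function. Iterating \eqref{Phi} divides $(0,1)$ into $3^n$ intervals $J$ of length at most $\alpha^n$. On each of them $\Phi^nU=\Psi_J\circ U\circ\psi_J$, where $\psi_J:J\to(0,1)$ is an affine bijection and $\Psi_J$ is an affine map of $\R^2$, both independent of $U$. The mean of $F=\Phi^nF$ over $J$ is then $\Psi_J(c)$, which is the value of $\Phi^nc$ on $J$.

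So $\Phi^nc$ is the piecewise average of $F$ over a partition whose mesh tends to zero. Consequently $\Phi^nc\to F$ in $L^{p_*}$. On the other hand, \eqref{exact} and $\kappa(p_*)=1$ give
\[
\|F-\Phi^nc\|_{p_*}=\|F-c\|_{p_*}\qquad\text{for all }n.
\]
Hence $F=c$. The first line of \eqref{Phi} yields $Pc=c$, so $c=0$ because $P^2=-abI_2$. The second line then yields $G_1(0)=0$, which is false.
\end{proof}

The fixed point satisfies $F(\alpha t)=PF(t)$ on $(0,1)$. We extend it to $(0,+\infty)$ so that this identity holds for all $t>0$. The extension belongs to $L^p(0,2)$ if and only if $p<p_*$.

\begin{lemma}\label{lem:solves}
The function $v=(F,1)$ solves \eqref{two}.
\end{lemma}

\begin{proof}
Call $\ell>0$ admissible if $F(t+1)=G_0F(t)$ on $(0,\ell)$. By the scaling identity, for any given $j\in\mathbb Z$ this is equivalent to
\begin{equation}\label{scaled}
F(t+\alpha^j)=G_jF(t),\qquad t\in(0,\alpha^j\ell).
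\end{equation}
It suffices to prove that $1/\alpha$ is admissible, since \eqref{scaled} with $j=0$ and $j=1$ then gives \eqref{two}.

The second line of \eqref{Phi} says that $F(t+\alpha)=G_1F(t)$ on $(0,\alpha)$. For $t\in(0,\alpha^2)$, the third line gives
\[
F(t+2\alpha)=G_1^2F(t)=G_1F(t+\alpha).
\]
So $F(t+\alpha)=G_1F(t)$ on $(0,\alpha+\alpha^2)$, that is, $1+\alpha$ is admissible.

Now let $\ell\ge1+\alpha$ be admissible, and let $t\in(0,\alpha\ell)$. We have $t+\alpha<\ell$, so \eqref{scaled} with $j=1$ and $j=0$ gives $F(t+\alpha+1)=G_0G_1F(t)$. Using \eqref{scaled} with $j=-1$ and then \eqref{renorm}, we get
\[
F(t+\alpha+2)=G_{-1}F(t)=G_0^2G_1F(t)=G_0F(t+\alpha+1).
\]
Thus $1+\alpha+\alpha\ell$ is admissible. Starting from $1+\alpha$, the iterates of $\ell\mapsto1+\alpha+\alpha\ell$ increase to $(1+\alpha)/(1-\alpha)=1/\alpha$, which is therefore admissible.
\end{proof}

Let $\Theta$ be the set of irrational numbers in $(0,1)$ whose partial quotients are all equal to $2$ from some point on. It is dense in $(0,1)$ and contains $\alpha=[0;2,2,\dots]$. It is invariant under $\theta\mapsto1-\theta$, a map which preserves the tail of a continued fraction.

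\begin{theorem}\label{th:pure}
Let $q_*\in(1,+\infty)$ and $\Lambda_1/\Lambda_2\in\Theta$. There are real $6\times6$ matrices $A_1,A_2$ and a real $6\times3$ matrix $B$ such that the system
\[
x(t)=A_1x(t-\Lambda_1)+A_2x(t-\Lambda_2)+Bu(t)
\]
is $L^q$ approximately controllable in time $T$ if and only if either $T>2\Lambda_2$, or $T=2\Lambda_2$ and $q\le q_*$. For $q>q_*$ we have $D_q(2\Lambda_2)=1$.

If $(\Lambda_1,\Lambda_2)=(2-\sqrt2,1)$, one can take
\begin{equation}\label{matrices}
A_1=\begin{pmatrix}0&I_3\\0&0\end{pmatrix},\qquad
A_2=\begin{pmatrix}C_0^\top&-C_1^\top\\0&0\end{pmatrix},\qquad
B=\begin{pmatrix}0\\I_3\end{pmatrix},
\end{equation}
where $C_0,C_1$ are given by \eqref{C} and $b$ is determined by $\kappa(q_*')=1$.
\end{theorem}

\begin{proof}
Rescale time so that $\Lambda_2=1$, and put $\theta=1-\Lambda_1\in\Theta$ and $p_*=q_*'$. For $X_0,X_1\in GL_3(\R)$, the equations
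\begin{equation}\label{twotheta}
v(t+1)=X_0v(t),\qquad v(t+\theta)=X_1v(t),\qquad t\in(0,1),
\end{equation}
have the form \eqref{window} with $L=\tau=1$, $\nu^0=X_0\delta_0$ and $\nu^1=I_3\delta_\theta-X_1\delta_0$. The system given by Lemma~\ref{lem:real} has delays $\Lambda_1$ and $1$, and its matrices are those of \eqref{matrices} with $X_j$ in place of $C_j$.

We claim that $X_0,X_1$ can be chosen so that the space of $L^p$ solutions of \eqref{twotheta} has dimension one for $p<p_*$ and zero for $p\ge p_*$. For $\theta=\alpha$, this holds with $X_j=C_j$ by Lemmas~\ref{lem:unique}, \ref{lem:fixed} and~\ref{lem:solves}.

For the other values of $\theta$, let $\mathcal S_p(\ell_0,\ell_1;X_0,X_1)$ be the space of $v\in L^p((0,\ell_0+\ell_1),\R^3)$ such that
\[
v(t+\ell_0)=X_0v(t)\ \text{ on }(0,\ell_1),\qquad v(t+\ell_1)=X_1v(t)\ \text{ on }(0,\ell_0).
\]
Its dimension is unchanged if the indices $0$ and $1$ are exchanged, or if both lengths are multiplied by the same factor. Restriction to $(0,1+\theta)$ identifies the $L^p$ solutions of \eqref{twotheta} with $\mathcal S_p(1,\theta;X_0,X_1)$. Restriction also gives an isomorphism
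\begin{equation}\label{euclid}
\mathcal S_p(\ell_0+\ell_1,\ell_1;X_1X_0,X_1)\longrightarrow\mathcal S_p(\ell_0,\ell_1;X_0,X_1).
\end{equation}
Indeed, in the space on the left, the relation $v(t+\ell_1)=X_1v(t)$ for $t\in(\ell_0,\ell_0+\ell_1)$ determines $v$ beyond $\ell_0+\ell_1$. Given this, the relation with shift $\ell_0+\ell_1$ reads $X_1v(t+\ell_0)=X_1X_0v(t)$ on $(0,\ell_1)$, and $X_1$ is invertible.

Since $\theta\in\Theta$, finitely many steps of the subtractive Euclidean algorithm take $(1,\theta)$ to a multiple of $(1,\alpha)$, up to order. Starting from $(C_0,C_1)$ and reversing these steps with \eqref{euclid} proves the claim.

By Lemma~\ref{lem:real}, $D_q(2)=0$ if $q'\ge p_*$, that is, if $q\le q_*$, and $D_q(2)=1$ otherwise. Corollary~\ref{cor:min} gives $T_{\min}=2$, which settles all other times.
\end{proof}

\begin{remark}
By Theorem~\ref{th:upper}(iv), two is the least possible number of delays when $g\equiv0$, and their ratio must be irrational.
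\end{remark}

\begin{remark}
Several ideas in this section come from other fields. The equation $F=\Phi F$ is of de Rham type \cite{dR}, and \eqref{euclid} is a step of Rauzy induction for a rotation \cite{Rau}. Building invariant objects from eigenvectors of a renormalization is familiar for interval exchanges and translation flows; see for instance \cite{Buf}. The equation $\kappa(p)=1$ is analogous to Kesten's condition for the tail exponent of a random affine recursion \cite{Kes}. The proofs above use no theorem from these works.
\end{remark}

\section{Optimal time for a criterion independent of $q$}\label{sec:opt}

We can now determine how far the bounds $2d\Lambda_N$ of \cite{F1} and $d\Lambda_N$ of \cite{F2} can be lowered while keeping the independence of $q$.

\begin{theorem}\label{th:opt}
The $L^q$ approximate controllability of System~\eqref{sys} in time $T$ is independent of $q\in[1,+\infty)$ whenever
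\[
d\le2,\qquad\text{or}\qquad\rank B\le1,\qquad\text{or}\qquad T\ge(d-1)\Lambda_N .
\]
In the class of systems with bounded kernel $g$, none of these three bounds can be improved: for every $d\ge3$, $\Lambda_N>0$ and $T\in[d\Lambda_N/2,(d-1)\Lambda_N)$, the independence fails for some system with two inputs.
\end{theorem}

\begin{proof}
Assume that controllability holds for some $q$. Then $D_1(T)=0$ and $T\ge L$. If $r=\rank B\le1$, Theorem~\ref{th:upper}(ii) applies. If $r\ge2$, either of the other two assumptions gives $T\ge(d-1)L\ge(d-r+1)L$, and Theorem~\ref{th:upper}(iii) applies. The last assertion is Theorem~\ref{th:dist}(a) with $\mathcal I=[1,2]$.
\end{proof}

We illustrate the results with two examples. In the first, $\beta\in(0,1)$, the largest delay is $2$, and subscripts denote components:
\begin{equation}\label{ex1}
\begin{aligned}
x_1(t)&=\int_0^1\bigl[(4-6s)x_1(t-s)+(6s^2-6s+1)x_2(t-s)\bigr]ds+\int_0^2(2-s)^\beta x_3(t-s)\,ds,\\
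x_2(t)&=u_1(t),\qquad x_3(t)=u_2(t).
\end{aligned}
\end{equation}

\begin{proposition}
System~\eqref{ex1} is $L^q$ approximately controllable in time $3$ if and only if $q\le1/(1-\beta)$.
\end{proposition}

\begin{proof}
This is the construction of Theorem~\ref{th:dist}(a) with $L=M=2$, $\epsilon=\tau=1$, $\xi(s)=6s-2$, $\eta(s)=6s^2-6s+1$ and $k(s)=s^\beta$. By Euler's beta integral, $(k*\phi)(t)=t$ for a positive multiple $\phi$ of $t^{-\beta}$. The proof of \eqref{abel} applies to this pair. Finally, $\phi\notin L^{q'}(0,1)$ exactly when $q\le1/(1-\beta)$.
\end{proof}

The second example belongs to the class of hyperbolic systems studied in \cite{CFMS2}. Let $R_1,R_2,R_3$ take values in $\R^3$, let $(\tau_1,\tau_2,\tau_3)=(1,1-\alpha,\alpha)$, and consider
\begin{equation}\label{ex2}
\begin{gathered}
\tau_i\,\partial_tR_i(t,s)+\partial_sR_i(t,s)=0,\qquad s\in(0,1),\quad i=1,2,3,\\
R_1(t,0)=C_0^\top R_1(t,1)+R_2(t,1)-C_1^\top R_3(t,1),\\
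R_2(t,0)=u(t),\qquad R_3(t,0)=R_2(t,1).
\end{gathered}
\end{equation}

\begin{proposition}
For $(a,b)=(3/2,1/5)$, System~\eqref{ex2} is approximately controllable in time $2$ in $L^1((0,1),\R^9)$, but not in $L^2((0,1),\R^9)$.
\end{proposition}

\begin{proof}
Write $x=(y,w)\in\R^3\times\R^3$ for a solution of the system with matrices \eqref{matrices}. Along characteristics, \eqref{ex2} is equivalent to that system through
\[
R_1(t,s)=y(t-s),\qquad R_2(t,s)=w(t-\tau_2s),\qquad R_3(t,s)=w(t-\tau_2-\tau_3s).
\]
The map $x_t\mapsto R(t,\cdot)$ is an isomorphism of the corresponding $L^q$ spaces. Here $\kappa(2)=2.29\,\alpha+0.09\,\alpha^2<0.97$, while $\kappa(p)\to+\infty$ as $p\to+\infty$. So $\kappa(p_*)=1$ for some $p_*\in(2,+\infty)$, and Theorem~\ref{th:pure} applies with $q_*\in(1,2)$.
\end{proof}

\section{Conclusion}

The minimal time of approximate controllability of System~\eqref{sys} is the same in all the spaces $L^q$, $1\le q<+\infty$, but whether it is attained may depend on $q$. With distributed delays, every interval containing $1$ can be the set of exponents for which controllability holds in a given time. In dimension $d\ge3$, the optimal time from which this dependence is excluded is $(d-1)\Lambda_N$.

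For $g\equiv0$, we have obtained the intervals $[1,q_*]$ with $1<q_*<+\infty$, using three inputs and a countable dense set of delay ratios. We do not know whether two inputs suffice in that case, or whether a dependence on $q$ occurs for every irrational ratio. A positive answer to the second question would show that, for two pointwise delays, independence of $q$ for all matrices characterizes commensurability.

\end{document}
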